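# Minimax error of cost-independent type discretization in strongly convex subnetwork zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a continuous-type Bayesian Nash equilibrium (BNE) of a subnetwork zero-sum game can be recovered from $N$ discrete types. Since the cost is spread over the agents, the discretization may use the public prior but not the cost. Types lie in $[0,1]$, costs are Lipschitz and strongly convex-concave with fixed constants, and the error is the $L^2$ distance between equilibria. We prove that the minimax error over all priors is $\Theta(1/\ln\ln N)$. The upper bound needs no density and is independent of the action dimension, while the lower bound holds for scalar actions. We then consider priors with uniform marginals and an $N^\alpha$-Lipschitz density, and find a transition at $\alpha=1$. For $0\le\alpha<1$, the minimax error is $N^{-\min\{1/2,1-\alpha\}+o(1)}$, and quantile intervals attain it. For every fixed $\alpha>1$, it is $\Theta(1/\ln\ln N)$, and quantile intervals have constant worst-case error.

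**Keywords:** Bayesian game, subnetwork zero-sum game, type discretization, equilibrium approximation, minimax rate

## 1 Introduction

Subnetwork zero-sum games describe two groups of agents with opposite interests, where each agent holds only a part of its group's cost. Distributed algorithms for these games are known for fixed and for switching networks [2, 3]. Zhang, Chen and Hong [1] extended the model by giving each subnetwork a private continuous type. Their algorithm cuts each type interval into $N$ equally likely subintervals and solves the resulting finite model with compressed communication. For uniform marginals and a $\Lambda$-Lipschitz prior density, their analysis bounds the $L^2$ error of the equilibrium by $O(\sqrt{(1+\Lambda)/N})$.

Finite approximation of continuous types has been studied in several other settings. For instance, [4] proved weak convergence along a subsequence for finite actions and continuous densities, while [5] approximated strategies by polynomials. Discretized auctions were analyzed in [6], and quantized team policies in [7]. The quantile rule of [1] was also used for aggregative games in [8].

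The distributed setting places a particular restriction on this step. Agents can average their strategy vectors only after they agree on what the coordinates mean, and at that point none of them knows the global cost. The quantile rule respects this restriction, but it uses only the marginals, and its guarantee is empty once $\Lambda$ exceeds $N$. Since the whole prior is public, we ask: *what is the best discretization that can be chosen from the prior alone, and must the number of types grow with the roughness of the prior?*

Existing results do not suggest a bound that is uniform over priors. Gensbittel, Pęski and Renault [9] proved that information structures are not totally bounded in their value-based distance. Hence no fixed number of types approximates the values of all bounded finite zero-sum games under every prior. Weak regularity [10] gives partitions of bounded size when the density is bounded. Its recent use in collaborative communication games [11] builds the partition from the rewards.

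We answer the question for Lipschitz, strongly convex-concave costs, as assumed in [1]. There are three contributions.

(1) For every prior, we construct one discretization of size $N$ whose error is $O(1/\ln\ln N)$ for all such costs and all action dimensions. For atomless marginals, the cells are equally likely, as the algorithm of [1] requires.

(2) We prove a matching lower bound, using scalar actions, differentiable costs, and densities with Lipschitz constant $N^{1+\gamma}$ for any fixed $\gamma>0$. Thus $\exp\exp\Theta(1/\epsilon)$ cost-independent cells are necessary and sufficient to guarantee error $\epsilon$ under every prior.

(3) For uniform marginals, we show that the worst-case error of the quantile rule has the exact order $N^{-1/2}+\min\{1,\Lambda/N\}$. This improves the dependence on $\Lambda$ in [1]. When $\Lambda=N^\alpha$ with $\alpha<1$, no cost-independent discretization has a better exponent.

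Section 2 collects preliminaries, and Section 3 states the problem. Section 4 outlines the construction and gives the main results. Sections 5 and 6 develop the tools for the upper and lower bounds. Section 7 proves the main results, and Section 8 concludes. The auxiliary results are proved in the appendices.

## 2 Preliminaries

This section fixes notation and recalls the standard facts that we use.

### 2.1 Notations

Write $[k]=\{1,\dots,k\}$ and $|\cdot|$ for the Euclidean norm. For a random vector, $\|u\|^2=\mathbb E|u|^2$. Partitions are finite and Borel. We write $\operatorname{Lip}g$ for the largest Lipschitz constant of $g$ in a single variable.

The *tent* on an interval $I$ equals $1$ at the midpoint, is linear on each half, and vanishes at the endpoints and outside $I$. Its integral is $|I|/2$, and the integral of its square is $|I|/3$.

### 2.2 Convex analysis

A function $\varphi$ is $\mu$-strongly convex if $\varphi-\frac\mu2|\cdot|^2$ is convex, and $\mu$-strongly concave if $-\varphi$ is $\mu$-strongly convex. In the first case, Jensen's inequality gives
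$$\varphi(\mathbb Eu)\le \mathbb E\varphi(u)-\tfrac\mu2\|u-\mathbb Eu\|^2.\tag{1}$$

A continuous convex-concave function $\Psi$ on a product of nonempty closed bounded convex subsets of Hilbert spaces has a saddle point [12, Chapter VI]. If $\Psi$ is $\mu$-strongly convex-concave, the saddle point $(x^*,y^*)$ is unique. With $v=\Psi(x^*,y^*)$, all feasible $x,y$ then satisfy
$$\Psi(x,y^*)\ge v+\tfrac\mu2\|x-x^*\|^2,\qquad \Psi(x^*,y)\le v-\tfrac\mu2\|y-y^*\|^2.\tag{2}$$

### 2.3 Entropy

If $\omega$ is uniform on $\{\pm1\}^m$ and $Z$ takes at most $N$ values, then
$$\sum_{i=1}^mH(\omega_i\mid Z)\ge H(\omega\mid Z)\ge m-\log_2N.\tag{3}$$
By Fano's inequality [13], if a guess of $\omega_i$ based on $Z$ fails with probability $\eta$, then the binary entropy of $\eta$ is at least $H(\omega_i\mid Z)$.

## 3 Cost-independent discretization

In this section, we define the minimax error and describe the obstacles to estimating it.

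### 3.1 Problem formulation

Two subnetworks $\Xi_1,\Xi_2$ observe types $\theta_1,\theta_2\in[0,1]$, respectively. The pair $\theta=(\theta_1,\theta_2)$ is drawn from a public Borel prior $P$. The local costs in $\Xi_1$ average to $f(x_1,x_2,\theta)$, and those in $\Xi_2$ average to $-f$. Fix $\mu,L,L_\theta>0$.

**Assumption 1.**

(i) The action sets $\mathcal X_1,\mathcal X_2$ are nonempty compact convex subsets of Euclidean spaces.

(ii) $f$ is $\mu$-strongly convex in $x_1$ and $\mu$-strongly concave in $x_2$.

(iii) $f$ is $L$-Lipschitz in each action and $L_\theta$-Lipschitz in each type.

Let $\mathcal F$ be the class of all such costs, in all action dimensions. Unless stated otherwise, constants may depend on $\mu,L,L_\theta$ only. Comparing $f$ at two actions $a,b$ and at their midpoint gives $\frac\mu4|a-b|^2\le L|a-b|$. Hence both action sets have diameter at most
$$D=4L/\mu.$$

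Strategies are measurable maps $x(\theta_1)\in\mathcal X_1$ and $y(\theta_2)\in\mathcal X_2$. The BNE $(x^*,y^*)$ is the saddle point of
$$\Phi(x,y)=\mathbb E f(x,y,\theta).$$
Equivalently, almost every type plays a best response. By Section 2.2, the BNE exists and is unique up to null sets.

**Definition 1.** A *discretization* $\mathcal D$ of size $N$ partitions each type set into at most $N$ cells and selects a representative in each cell. Define $\widetilde\Phi$ like $\Phi$, with the type arguments of $f$ replaced by their representatives. The *DBNE* $(\tilde x,\tilde y)$ is the saddle point of $\widetilde\Phi$ among cellwise constant strategies. Its error is
$$\operatorname{err}(P,\mathcal D,f)=\big(\|\tilde x-x^*\|^2+\|\tilde y-y^*\|^2\big)^{1/2}.$$

This is the discretized model of [1], except that cells need not be intervals.

For $0\le\Lambda<\infty$, let $\Pi_\Lambda$ consist of the priors with uniform marginals and a density $p$ with $\operatorname{Lip}p\le\Lambda$. Let $\Pi_\infty$ consist of all Borel priors.

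**Problem.** Determine the order of
$$\mathcal E(N,\Lambda)=\sup_{P\in\Pi_\Lambda}\ \inf_{\mathcal D\text{ of size }N}\ \sup_{f\in\mathcal F}\ \operatorname{err}(P,\mathcal D,f).$$

For finite $\Lambda$, the quantile rule of [1] uses $N$ equal intervals. We denote its worst-case error over $\Pi_\Lambda$ and $\mathcal F$ by $\mathcal E_{\rm q}(N,\Lambda)$.

### 3.2 Challenges

Nearby types have similar costs but may hold very different beliefs. A good cell must therefore record beliefs about the rival's cells, which in turn record beliefs about one's own cells.

This raises two difficulties. First, recording a distribution on $M$ cells to fixed accuracy in total variation can take exponentially many new cells, so repeating this operation produces a tower. Second, best responses under Assumption 1 need not be contractions. It is thus unclear how many orders of belief matter.

## 4 Outline of the construction and main results

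We address the two difficulties separately. A refinement step summarizes a belief by a few samples from it, so that each new level increases the number of cells only polynomially. An averaging step, used in the analysis, shows that $n$ levels give error $O(1/n)$.

**Algorithm 1** (input: $P$ and $N\ge3$).

- **Initialization.** Set $n=\lfloor\frac16\log_2\log_2N\rfloor$. If $n<2$, take the trivial partitions and skip the refinement. Otherwise let $\mathcal P_1^0,\mathcal P_2^0$ consist of $n^2$ equal intervals.
- **Refinement.** For $k=1,\dots,n-1$ and $l\in\{1,2\}$, apply Lemma 3 to $\theta_l$ once for each $j<k$. Take $d=2\cdot4^{k-j}$, and let $Y$ be the pair of level-$j$ cells containing the types. Let $\mathcal P_l^k$ be the common refinement of the resulting partitions and $\mathcal P_l^{k-1}$.
- **Equalization** (for atomless marginals). From each final cell of positive probability, cut pieces of probability $1/N$ until the remainder has probability in $(0,1/N]$. Pool the remainders and the null cells, and cut the pool into pieces of probability $1/N$.
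- **Output.** Return the cells, with arbitrary representatives.

The following two theorems are proved in Section 7.

**Theorem 1.** *For every Borel prior $P$ on $[0,1]^2$ and every $N\ge3$, Algorithm 1 returns a discretization $\mathcal D$ of size $N$ such that*
$$\operatorname{err}(P,\mathcal D,f)^2\le\frac{C_0}{(\ln\ln N)^2}\Big(\frac{L^2}{\mu^2}+\frac{L_\theta}{\mu}\Big)\qquad\text{for all }f\in\mathcal F,$$
*where $C_0$ is an absolute constant. If the marginals are atomless, every cell has probability $1/N$.*

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) For $N\ge1$ and $0\le\Lambda<\infty$,*
$$\mathcal E_{\rm q}(N,\Lambda)=\Theta\big(N^{-1/2}+\min\{1,\Lambda/N\}\big).$$

*(b) For every $\gamma>0$, there are $c_\gamma>0$ and $N_\gamma$ such that, for $N\ge N_\gamma$ and $0\le\Lambda\le\infty$,*
$$c_\gamma\Big(\frac1{\sqrt N}+\frac{\min\{1,\Lambda N^{-1-\gamma}\}}{\ln\ln N}\Big)\le\mathcal E(N,\Lambda)\le C\min\Big\{\frac1{\sqrt N}+\frac\Lambda N,\ \frac1{\ln\ln N}\Big\}.$$

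*The lower bounds use only scalar actions and costs that are continuously differentiable in the actions. They remain true if the DBNE is replaced by any cellwise constant strategy pair.*

In particular, $\mathcal E(N,\infty)=\Theta(1/\ln\ln N)$. For $\Lambda=N^\alpha$ with $\alpha$ fixed, Theorem 2 gives the following rates.

| Range of $\alpha$ | Quantile rule | Best cost-independent discretization |
|---|---|---|
| $0\le\alpha\le1/2$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| $1/2<\alpha\le1$ | $\Theta(N^{\alpha-1})$ | $N^{\alpha-1+o(1)}$ |
| $\alpha>1$ | $\Theta(1)$ | $\Theta_\alpha(1/\ln\ln N)$ |

*Remark 1.* For scalar actions, the slow rate is caused by not knowing the cost. If $f$ were known, we could cut each type set into $\lfloor\sqrt N\rfloor$ equal intervals and split each one into $\lfloor\sqrt N\rfloor$ parts according to the equilibrium action. Some cellwise constant $(x',y')$ would then be within $O(N^{-1/2})$ of the BNE. By (2),
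$$\tfrac\mu2\operatorname{err}^2\le\Phi(\tilde x,y^*)-\Phi(x^*,\tilde y)\le\widetilde\Phi(\tilde x,y')-\widetilde\Phi(x',\tilde y)+O(N^{-1/2})\le O(N^{-1/2}).$$
The error would thus be $O(N^{-1/4})$ under every prior.

## 5 Technical details of Algorithm 1

We first identify a property of the prior and the partitions that controls the error for all costs at once. We then show that the refinement step produces this property.

### 5.1 Averaging step

Consider successively finer partitions $\mathcal P_l^0,\dots,\mathcal P_l^{n-1}$ of each type set, and weights $w_0,\dots,w_{n-1}\ge0$ with sum $1$. For a function $x$ of $\theta_l$, let $E_jx$ be its conditional expectation given the level-$j$ cell of $\theta_l$. Let $G_jx$ be its conditional expectation given the level-$j$ cells of *both* types. Define
$$Sx=\sum_jw_jE_jx,\qquad R(x)=\sum_jw_j\|x-E_jx\|^2,$$
$$\widehat Sx=\sum_jw_jG_jx,\qquad \widehat R(x)=\sum_jw_j\|x-G_jx\|^2.$$

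If $x$ is a strategy, then $Sx$ is a strategy that is constant on the finest cells. The function $\widehat Sx$ cannot be played, since it depends on the rival's type, but Jensen's inequality applies to it. We ask that the two be close.

**Definition 2.** The partitions and weights form a *$\delta$-chain* if
$$\mathbb E|\widehat Sx-Sx|\le\delta\sqrt{R(x)},\qquad R(x)\le2\widehat R(x)+\delta^2D^2\tag{4}$$
for every measurable function $x$ of one type with values in a compact convex Euclidean set of diameter at most $D$. The *mesh* of the chain is the largest diameter of a level-$0$ cell.

Define $\Phi_0$ like $\Phi$, with the type arguments of $f$ replaced by representatives of their level-$0$ cells. The next lemma, proved in Appendix A, moves $S$ from one subnetwork to the other. It plays a role similar to that of garblings in [9, 14].

**Lemma 1.** *For a $\delta$-chain, any $f\in\mathcal F$, and all strategies $x,y$,*
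$$\Phi_0(Sx,y)\le\Phi_0(x,Sy)-\frac\mu8\big(R(x)+R(y)\big)+\frac{12L^2\delta^2}\mu.$$

Applying the lemma twice gives the following error bound; see Appendix B.

**Proposition 1.** *Let $\mathcal D$ refine the finest partitions of a $\delta$-chain of mesh $h$, and put $\epsilon=12L^2\delta^2/\mu+4L_\theta h$. For every $f\in\mathcal F$, the values of the continuous and discretized games differ by at most $\epsilon$, and*
$$\operatorname{err}(P,\mathcal D,f)^2\le20\epsilon/\mu.$$

For a Lipschitz density, a single level already gives a chain; see Appendix C.

**Lemma 2.** *If $P\in\Pi_\Lambda$ with $\Lambda<\infty$, then $N$ equal intervals form a one-level $(\Lambda/N)$-chain.*

### 5.2 Refinement step

For general priors, we approximate beliefs in operator norm. The proof, in Appendix D, combines Maurey's sampling argument [15] with linear-algebraic rounding in the style of [16].

**Lemma 3.** *Let $Y$ be a measurable function of $\theta$ with at most $M\ge2$ values, and let $d\ge2$ be an integer. There is a partition $\mathcal Q$ of the type set of $\Xi_l$ into at most $M^{d+1}$ cells such that, for every vector-valued $g$,*
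$$\big\|\mathbb E[g(Y)\mid\theta_l]-\mathbb E[g(Y)\mid\mathcal Q]\big\|^2\le\frac2d\|g(Y)\|^2.$$
*The same bound holds for every refinement of $\mathcal Q$.*

As a consequence, the interaction between two levels in Algorithm 1 decays geometrically with their distance. A slowly varying average of the levels then almost commutes with conditioning, a device familiar from quasicentral approximate units [17]. The precise statement is proved in Appendix E.

**Lemma 4.** *Let $n\ge2$. For every prior, the partitions $\mathcal P_l^j$ of Algorithm 1, with weights $w_j=(2j+1)/n^2$, form an $(8/n)$-chain of mesh $n^{-2}$. Each partition has at most $2^{64^n/16}$ cells.*

## 6 Hard instances

In this section, we construct the games used in the lower bounds. The first lemma, proved in Appendix F, turns a solution of a linear system into an equilibrium of an admissible game.

**Lemma 5.** *Let $P$ have uniform marginals and density $p$, and let $0<r\le1\le B$. Suppose that the real functions $A(\theta)$ and $g(\theta_1)$ satisfy*
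$$r|A|\le B,\qquad |g|\le B,\qquad r^2\operatorname{Lip}A\le B,\qquad r\operatorname{Lip}g\le B.$$
*Suppose also that $|x|,|y|\le r$ and*
$$x(\theta_1)+\int Ayp\,d\theta_2=g(\theta_1),\qquad y(\theta_2)=\int Axp\,d\theta_1.\tag{5}$$
*Then, for some $\lambda>0$ depending only on $B,\mu,L,L_\theta$, the pair $(\lambda x,\lambda y)$ is the BNE of a cost in $\mathcal F$. This cost has action sets $[-\lambda,\lambda]$ and is continuously differentiable in the actions.*

Next we build a prior in which information passes through $K$ alternating layers, as in the e-mail game [18] and the example of [9]. Here the layers branch. A type in the last layer carries exponentially many bits, and the cost selects which bit determines its action.

Fix integers $K,d\ge2$ and $t\in(0,1]$. Put $d_1=\dots=d_{K-1}=2$, $d_K=d$ and $d_{K+1}=1$. Let
$$\Omega_0=\{\pm1\},\qquad\Omega_j=\Omega_{j-1}^{d_j}\quad(1\le j\le K),$$
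and write $\omega=(\omega^{(1)},\dots,\omega^{(d_j)})$ for $\omega\in\Omega_j$. Then $\Omega_K=\{\pm1\}^m$ with $m=d2^{K-1}$, and $|\Omega_{K-1}|=2^{m/d}$.

**Nodes and links.** For $0\le j\le K$, the nodes of layer $j$ are
$$V_j=\{(j,i,\omega):i\in[d_{j+1}],\ \omega\in\Omega_j\}.$$
For $j\ge1$, link $(j,i,\omega)$ to the $d_j$ nodes $(j-1,i',\omega^{(i')})$, $i'\in[d_j]$. The graph between consecutive layers is biregular. Even layers belong to $\Xi_1$ and odd layers to $\Xi_2$. A function attached to a layer is always evaluated at its owner's type.

**Intervals.** Put $\ell_j=1/(8K)$ for $j\le K-2$, and $\ell_{K-1}=\ell_K=1/8$. To each pair $(j,i)$, assign an interval of length $\nu_j=\ell_j/d_{j+1}$ in the owner's type set, called a *block*. Each subnetwork has at most $2K+d$ blocks, of total length at most $1/4$. We place them with gaps of at least $1/(4K+2d)$. Divide block $(j,i)$ into equal intervals $I_v$, one for each node $v=(j,i,\omega)$, and let $\psi_v$ be the tent on $I_v$.

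**Density.** Put $e_j=1/(32K)$ for $1\le j<K$, $e_K=t/32$, and $e=\sum_je_j\le1/16$. Define
$$p^\circ=\sum_{j=1}^K\frac{e_j}{d_j|V_j|}\sum_{\substack{u\in V_{j-1},\,v\in V_j\\ u,v\text{ linked}}}\frac{2\psi_u}{|I_u|}\,\frac{2\psi_v}{|I_v|},\qquad p=p^\circ+\frac{(1-q_1(\theta_1))(1-q_2(\theta_2))}{1-e},\tag{6}$$
where $q_1,q_2$ are the marginals of $p^\circ$. The following properties are verified in Appendix G.

**Lemma 6.** *(a) The function $p$ is a probability density with uniform marginals. For an absolute constant $C_1$,*
$$\operatorname{Lip}p\le C_1dK^2\big(t\,2^{m+m/d}+2^{2m/d}\big).$$

*(b) There is $\lambda>0$, depending only on $d,\mu,L,L_\theta$, with the following property. For each $i\in[m]$, there is a cost as in Lemma 5 under which the equilibrium strategy of the owner of layer $K$ equals*
$$\frac{\lambda t}K\,\omega_i\,\psi_v\qquad\text{on }I_v,\ \text{for every }v=(K,1,\omega).$$
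*Here $\omega_i$ is the $i$-th bit of $\omega\in\{\pm1\}^m$.*

## 7 Error analysis

We now combine Sections 5 and 6 to prove the main results.

**Proof of Theorem 1.** If $n<2$, then $N$ is bounded by an absolute constant, and the claim follows from $\operatorname{err}^2\le2D^2$.

Let $n\ge2$. By Lemma 4, the finest partitions have at most $N^{1/16}$ cells. By Proposition 1, every discretization that refines them satisfies
$$\operatorname{err}^2\le\frac{20}{n^2}\Big(\frac{768L^2}{\mu^2}+\frac{4L_\theta}\mu\Big).\tag{7}$$

It remains to account for equalization. Each pool has probability at most $N^{-15/16}$. This probability is a positive multiple of $1/N$, so the step is well defined.

Let $\mathcal D$ be the output. Let $\mathcal D'$ be its common refinement with the finest partitions, with the same representatives outside the pools. Denote their objectives by $\widetilde\Phi,\widetilde\Phi'$ and their DBNEs by $(x,y),(x',y')$. Let $x''$ equal $x'$ outside the pool and $x$ inside it, and define $y''$ likewise. Then $(x,y)$ is feasible for $\mathcal D'$ and $(x'',y'')$ is feasible for $\mathcal D$. By (2),
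$$\frac\mu2\big(\|x-x'\|^2+\|y-y'\|^2\big)\le\big[\widetilde\Phi'(x,y')-\widetilde\Phi'(x',y)\big]+\big[\widetilde\Phi(x'',y)-\widetilde\Phi(x,y'')\big].$$

The integrands of the two brackets cancel unless a type lies in its pool. Each has absolute value at most $2LD$. Therefore
$$\|x-x'\|^2+\|y-y'\|^2\le64(L/\mu)^2N^{-15/16}.$$
Since (7) applies to $\mathcal D'$, the triangle inequality completes the proof. ∎

**Proof of Theorem 2.** Lemma 2 and Proposition 1 give
$$\mathcal E_{\rm q}(N,\Lambda)^2\le\frac{240L^2\Lambda^2}{\mu^2N^2}+\frac{80L_\theta}{\mu N}.$$
Together with $\operatorname{err}^2\le2D^2$ and Theorem 1, this proves all the upper bounds. We prove the lower bounds in three parts.

First, we show that no discretization improves on $N^{-1/2}$. Take $p\equiv1$, and let $\psi_1,\dots,\psi_{2N}$ be the tents on $2N$ equal intervals. For signs $\xi_i$, Lemma 5 applies with
$$r=N^{-1/2},\qquad B=4,\qquad A=0,\qquad y=0,\qquad x=g=r\sum_i\xi_i\psi_i.$$
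Fix a discretization, and let $Q$ be the orthogonal projection onto its cellwise constant functions of $\theta_1$. The tents are orthogonal with squared norm $1/(6N)$, and $Q$ has rank at most $N$. Hence $\sum_i\|Q\psi_i\|^2\le1/6$. The average of $\|x-Qx\|^2$ over all signs is thus at least $r^2(1/3-1/6)=1/(6N)$. Some choice of signs gives error at least $\lambda/\sqrt{6N}$.

Second, we complete (a). Put $t=\min\{1,\Lambda/(2\pi N)\}$ and
$$p=1+t\cos(2\pi\theta_1)\sin(2\pi N\theta_2).$$
This prior belongs to $\Pi_\Lambda$. Lemma 5 applies with $r=1$, $B=8$, $A=1$ and
$$x=\cos(2\pi\theta_1),\qquad y=\tfrac t2\sin(2\pi N\theta_2),\qquad g=(1+t^2/4)\,x.$$
Since $y$ has mean zero on each quantile interval, the error is at least $\lambda\|y\|=\lambda t/\sqrt8$.

Third, we complete (b). If $\Lambda<N^\gamma$, the first part suffices. Assume $\Lambda\ge N^\gamma$, and put $t=\min\{1,\Lambda N^{-1-\gamma}\}$. Fix an integer $k\ge2$ with $(1+1/k)^3<1+\gamma$. This also gives $\frac2k(1+1/k)^2<\gamma$.

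Consecutive members of $\{d2^{K-1}:k\le d<2k,\ K\ge2\}$ have ratio at most $1+1/k$. For large $N$, we can therefore choose such $d$ and $K$ with
$$(1+1/k)\log_2N\le m=d2^{K-1}\le(1+1/k)^2\log_2N.$$
Then $K=O(\ln\ln N)$. By Lemma 6(a), for $N\ge N_\gamma$,
$$\operatorname{Lip}p\le\tfrac12\big(tN^{1+\gamma}+N^\gamma\big)\le\Lambda,$$
so the prior (6) belongs to $\Pi_\Lambda$.

Fix any discretization of size $N$. Let $T$ be the set on which some tent of layer $K$ is at least $1/2$; it has measure $1/16$. Draw a type uniformly from $T$, and let $\omega$ be its string and $Z$ its cell. The string is uniform on $\{\pm1\}^m$. By (3), some bit satisfies $H(\omega_i\mid Z)\ge1/(k+1)$. By Fano's inequality, every guess of this bit from $Z$ fails with probability at least a constant $\eta_k>0$.

Take the cost that Lemma 6(b) assigns to this $i$. The sign of any cellwise constant strategy is a guess of $\omega_i$, where zero counts as positive. At points of $T$ where the guess fails, the strategy differs from the equilibrium by at least $\lambda t/(2K)$. Its $L^2$ distance from the equilibrium is therefore at least
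$$\frac{\sqrt{\eta_k}}4\cdot\frac{\lambda t}{2K}\ge\frac{c_\gamma\,t}{\ln\ln N}.$$
Combining this with the first part, and decreasing $c_\gamma$, proves (b). ∎

## 8 Conclusion

For Lipschitz, strongly convex-concave costs, the types can be discretized before the cost is known, with an error bound independent of the prior and the action dimension. The best such bound is $\Theta(1/\ln\ln N)$, which is too slow for practical use. For uniform marginals and $\Lambda=N^\alpha$, a polynomial rate is possible exactly when $\alpha<1$, and the quantile rule then has the optimal exponent.

Two limitations remain. For $1/2<\alpha\le1$, we have determined the minimax error only up to a factor $N^{o(1)}$. The lower bounds also concern partitions fixed in advance, and do not cover protocols that revise the cells after exchanging information about the costs.

## Appendix A Proof of Lemma 1

We also use $\Phi_0$ for action-valued functions of both types. On a pair of level-$j$ cells, the type arguments in $\Phi_0$ are constant, and so are $G_jx$ and $G_jy$. Applying (1) on each such pair, first in $y$ and then in $x$, gives
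$$\begin{aligned}\Phi_0(G_jx,y)&\le\Phi_0(G_jx,G_jy)-\tfrac\mu2\|y-G_jy\|^2\\&\le\Phi_0(x,G_jy)-\tfrac\mu2\|x-G_jx\|^2-\tfrac\mu2\|y-G_jy\|^2.\end{aligned}$$
Average over $j$, using convexity on the left and concavity on the right:
$$\Phi_0(\widehat Sx,y)\le\Phi_0(x,\widehat Sy)-\tfrac\mu2\big(\widehat R(x)+\widehat R(y)\big).$$
By (4), replacing $\widehat S$ by $S$ on both sides costs at most $L\delta(\sqrt{R(x)}+\sqrt{R(y)})$. For each of the two strategies, (4) and $D=4L/\mu$ give
$$L\delta\sqrt R-\tfrac\mu2\widehat R\le L\delta\sqrt R-\tfrac\mu4R+\frac{4L^2\delta^2}\mu\le-\tfrac\mu8R+\frac{6L^2\delta^2}\mu.$$
Adding the two estimates proves the lemma. ∎

## Appendix B Proof of Proposition 1

A type and its two representatives lie in the same level-$0$ cell. Hence $\Phi$ and $\widetilde\Phi$ each differ from $\Phi_0$ by at most $2L_\theta h$.

Let $v$ and $\tilde v$ be the values of the two games. The strategies $Sx^*$ and $Sy^*$ are feasible for $\mathcal D$. By (2) and Lemma 1,
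$$\tilde v+\tfrac\mu2\|Sx^*-\tilde x\|^2\le\widetilde\Phi(Sx^*,\tilde y)\le\Phi(x^*,S\tilde y)-\tfrac\mu8R(x^*)+\epsilon\le v-\tfrac\mu8R(x^*)+\epsilon,$$
$$v\le\Phi(S\tilde x,y^*)\le\widetilde\Phi(\tilde x,Sy^*)-\tfrac\mu8R(y^*)+\epsilon\le\tilde v-\tfrac\mu2\|Sy^*-\tilde y\|^2-\tfrac\mu8R(y^*)+\epsilon.$$
Thus $|v-\tilde v|\le\epsilon$. Adding the two lines gives
$$\tfrac12\big(\|Sx^*-\tilde x\|^2+\|Sy^*-\tilde y\|^2\big)+\tfrac18\big(R(x^*)+R(y^*)\big)\le2\epsilon/\mu.$$
By convexity, $\|x-Sx\|^2\le R(x)$ for every strategy. The claim now follows from the triangle inequality and $(a+b)^2\le10(a^2/2+b^2/8)$. ∎

## Appendix C Proof of Lemma 2

By symmetry, let $x$ be a function of $\theta_1$. Put $\delta=\Lambda/N$ and $u=x-E_0x$. Then $R(x)=\|u\|^2$ and $\widehat Sx-Sx=G_0u$. Since $u$ has integral zero on each interval $I_i$ of the partition,
$$\mathbb E|G_0u|=\sum_{i,j}\Big|\int_{I_i\times I_j}u(\theta_1)\big(p(\theta)-p(i/N,\theta_2)\big)\,d\theta\Big|\le\delta\,\mathbb E|u|\le\delta\sqrt{R(x)}.$$
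Moreover, $|G_0u|=|G_0x-E_0x|\le D$. Hence
$$R(x)-\widehat R(x)=\|G_0u\|^2\le D\delta\sqrt{R(x)}\le\tfrac12R(x)+\tfrac12\delta^2D^2.$$
This proves both parts of (4). ∎

## Appendix D Proof of Lemma 3

It suffices to treat scalar $g\in\mathbb R^M$ and sum over coordinates. The variables $g(Y)$ form a finite-dimensional space. By martingale convergence along dyadic partitions, there is therefore a partition $\mathcal C=\{C_1,\dots,C_J\}$ such that
$$\big\|\mathbb E[g(Y)\mid\theta_l]-\mathbb E[g(Y)\mid\mathcal C]\big\|^2\le\|g(Y)\|^2/d\qquad\text{for all }g.\tag{8}$$
After merging null cells into other cells, we may assume that each $C_i$ has positive probability.

Let $q_i$ be the law of $Y$ given $\theta_l\in C_i$. For $s\in[M]^d$, let $\hat q_s$ be the empirical distribution of $s$. Put
$$W_{is}=P(\theta_l\in C_i)\,(q_i-\hat q_s)(q_i-\hat q_s)^T,\qquad W=\sum_{i,s}q_i^{\otimes d}(s)\,W_{is}.$$
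The formula for the variance of a sample mean gives $g^TWg\le\|g(Y)\|^2/d$.

Consider the polytope
$$\Big\{\pi\ge0:\ \sum_s\pi_{is}=1\text{ for all }i,\quad\sum_{i,s}\pi_{is}W_{is}=W\Big\}.$$
It is nonempty and has $J+M^2$ equality constraints, so a vertex has at most $J+M^2$ positive entries. At a vertex, all but at most $M^2$ rows $i$ therefore have a single positive entry $s(i)$.

Among these rows, merge the cells $C_i$ with the same $s(i)$. Leave the other cells separate. The resulting partition $\mathcal Q$ has at most $M^d+M^2\le M^{d+1}$ cells.

Consider the function equal to $\hat q_s^Tg$ on the merged cell $s$, and to $q_i^Tg$ on each remaining cell $C_i$. It is $\mathcal Q$-measurable, and its squared distance from $\mathbb E[g(Y)\mid\mathcal C]$ is at most $g^TWg$. Combining this with (8) by Pythagoras' theorem proves the bound. Refining $\mathcal Q$ can only decrease the projection error. ∎

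## Appendix E Proof of Lemma 4

We first count the cells. Put $b_j=\log_2(|\mathcal P_1^j||\mathcal P_2^j|)$, so that $b_0=4\log_2n\le2^{n+1}$. Lemma 3 gives
$$b_k\le b_{k-1}+6\sum_{j<k}4^{k-j}b_j.$$
Since $\frac1{32}+6\sum_{r\ge1}8^{-r}<1$, induction yields $b_k\le32^kb_0$. Hence $b_{n-1}\le64^n/16$.

Next, let $u$ be a square-integrable function of $\theta_l$ with $E_ku=0$, and let $j<k$. Lemma 3, applied to $g=G_ju$, gives
$$\|g\|^2=\mathbb E\big\langle u,\ \mathbb E[g\mid\theta_l]-\mathbb E[g\mid\mathcal P_l^k]\big\rangle\le2^{j-k}\|u\|\,\|g\|.$$
Thus $\|G_ju\|\le2^{j-k}\|u\|$. This is also true for $j=k$.

Now let $x$ be as in Definition 2. Set $E_nx=x$ and $u_k=E_kx-E_{k-1}x$ for $1\le k\le n$. These increments are orthogonal, and $E_{k-1}u_k=0$. Therefore
$$R(x)=\frac1{n^2}\sum_kk^2\|u_k\|^2,\qquad\|G_ju_k\|\le2^{j+1-k}\|u_k\|\quad(j<k).\tag{9}$$

Since $G_jE_jx=E_jx$, we have, with $G_{-1}=0$,
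$$\widehat Sx-Sx=\sum_jw_j\sum_{k>j}G_ju_k=\sum_{0\le i<k\le n}\frac{k^2-i^2}{n^2}\,(G_i-G_{i-1})u_k.$$
Group the last sum by $r=k-i$. For fixed $r$, the terms are orthogonal, because the projections $G_i-G_{i-1}$ have orthogonal ranges. By (9), the term with index $k$ has norm at most $2rk\,n^{-2}2^{1-r}\|u_k\|$. Hence
$$\|\widehat Sx-Sx\|\le\frac2n\sum_{r\ge1}r2^{1-r}\sqrt{R(x)}=\frac8n\sqrt{R(x)}.$$
This gives the first part of (4).

For the second part, (9) and the Cauchy–Schwarz inequality give
$$R(x)-\widehat R(x)=\sum_jw_j\Big\|\sum_{k>j}G_ju_k\Big\|^2\le2\sum_{j<k}w_j2^{j+1-k}\|u_k\|^2\le\frac4{n^2}\sum_k(2k-1)\|u_k\|^2.$$
We have $4(2k-1)\le k^2/2+28$ and $\sum_k\|u_k\|^2=\|x-E_0x\|^2\le D^2$. The right side is therefore at most $R(x)/2+28D^2/n^2$. Thus
$$R(x)\le2\widehat R(x)+56D^2/n^2\le2\widehat R(x)+(8/n)^2D^2.\qquad∎$$

## Appendix F Proof of Lemma 5

Let $\chi$ be the odd $C^1$ function whose derivative equals $1$ on $[0,r]$, decreases linearly to $0$ on $[r,2r]$, and vanishes beyond $2r$. Then $|\chi|\le2r$. The function $\rho(a)=|a|-|\chi(a)|$ is $C^1$ and vanishes on $[-r,r]$. It satisfies $|\rho'|\le1$, and $\rho''=|\chi''|$ almost everywhere.

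For $a,b\in[-1,1]$, put
$$F(a,b,\theta)=\tfrac12(a^2-b^2)+3B\big(\rho(a)-\rho(b)\big)+A(\theta)\chi(a)\chi(b)-g(\theta_1)\chi(a).$$
The coefficients of $\chi(a)$ and of $\chi(b)$ have absolute value at most $3B$. Hence $\partial_a^2F\ge1$ and $\partial_b^2F\le-1$ almost everywhere. Since the first derivatives are Lipschitz, $F$ is $1$-strongly convex-concave. It is also $7B$-Lipschitz in each action and $6B$-Lipschitz in each type.

On $[-r,r]^2$, we have $F=\frac12(a^2-b^2)+Aab-ga$. Because the marginals are uniform, (5) says that the derivative of each type's conditional cost vanishes at its action. By convexity and concavity, $(x,y)$ is the BNE of $F$.

Finally, take $f=\mu\lambda^2F(x_1/\lambda,x_2/\lambda,\theta)$, where $7B\mu\lambda\le L$ and $6B\mu\lambda^2\le L_\theta$. Then $f\in\mathcal F$, and its BNE is $(\lambda x,\lambda y)$. ∎

## Appendix G Proof of Lemma 6

(a) Set $e_0=e_{K+1}=0$. For $v\in V_j$, we have $|V_j||I_v|=\ell_j$. By biregularity, the marginal of $p^\circ$ on $I_v$ is
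$$q_l=\frac{2(e_j+e_{j+1})}{\ell_j}\,\psi_v\le1.\tag{10}$$
It vanishes outside the blocks and has integral $e$. Thus $p\ge0$, and both marginals of $p$ equal $1$.

The summands of $p^\circ$ are supported on rectangles with disjoint interiors and vanish on their boundaries. A summand with index $j$ has height $4e_j|\Omega_{j-1}|/(\ell_j\ell_{j-1})$. This equals $8t2^{m/d}$ for $j=K$, and is at most $8K2^{m/d}$ for $j<K$.

The tents have slope $16\cdot2^m$ in layer $K$, and at most $16dK2^{m/d}$ in the other layers. Multiplying heights by slopes gives the claimed bound for $p^\circ$. By (10),
$$\operatorname{Lip}q_l\le\max\{8t2^m,\ 16dK2^{m/d}\},$$
which gives the bound for the product term in (6).

(b) Choose an address $\tau\in[d_1]\times\dots\times[d_K]$, and set $\tau_{K+1}=1$. Define signs on $\Omega_j$ by
$$\beta_0(\omega)=\omega,\qquad\beta_j(\omega)=\beta_{j-1}(\omega^{(\tau_j)}).$$
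Each $\beta_j$ reads one bit of its argument. We choose $\tau$ so that $\beta_K(\omega)=\omega_i$.

Call the block $(j,\tau_{j+1})$ and its nodes *active*, and put
$$\phi_j=\sum_{\omega\in\Omega_j}\beta_j(\omega)\,\psi_{(j,\tau_{j+1},\omega)}.$$
Let $\zeta_j$ be a $[0,1]$-valued cutoff that equals $1$ on this block and $0$ on its owner's other blocks. The gaps allow us to choose the cutoffs of each subnetwork with disjoint supports and with $\operatorname{Lip}\zeta_j=O(K+d)$.

We claim that, for $1\le j\le K$,
$$\zeta_j\int\phi_{j-1}\,p=\frac{\kappa_j}{\nu_j}\phi_j,\qquad\zeta_{j-1}\int\phi_j\,p=\frac{\kappa_j}{\nu_{j-1}}\phi_{j-1},\qquad\kappa_j=\frac{4e_j}{3d_jd_{j+1}},\tag{11}$$
where each integral is over the argument of the $\phi$ inside it.

The product term in (6) contributes nothing, because the signs are balanced and, by (10), $q_l$ has the same profile on all intervals of a layer. In $p^\circ$, only links with two active ends contribute. These links have total mass $e_j/(d_jd_{j+1})$, spread evenly over the active nodes of either layer. Both ends of each such link carry the same sign. Finally, $\int2\psi_u^2/|I_u|=2/3$, and $|\Omega_j||I_v|=\nu_j$ for $v\in V_j$. These facts give (11).

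Put $c_j=1$ for $j<K$ and $c_K=t$. Define
$$J_j=\sum_{k=j}^K\nu_kc_k^2\le1,\qquad a_j=\frac{J_j}{\kappa_jc_j}\quad(1\le j\le K),\qquad r=\frac1K,$$
and set
$$A=\sum_{j=1}^K(-1)^{j+1}a_j\zeta_{j-1}\zeta_j,\qquad g=\frac{rJ_0}{\nu_0}\phi_0,\qquad x=r\sum_{j\text{ even}}c_j\phi_j,\qquad y=r\sum_{j\text{ odd}}c_j\phi_j.$$

By (11), the system (5) reduces to $\nu_0+a_1\kappa_1c_1=J_0$ and
$$\nu_jc_j=a_j\kappa_jc_{j-1}-a_{j+1}\kappa_{j+1}c_{j+1}\qquad(1\le j\le K),$$
where the last term is absent for $j=K$. After multiplication by $c_j$, each equation reads $\nu_jc_j^2=J_j-J_{j+1}$, with $J_{K+1}=0$. This holds by the definition of $J_j$.

It remains to check the bounds in Lemma 5. We have $a_j\le48dK$ for $j<K$, and $a_K=3d$. Since the cutoffs have disjoint supports,
$$|A|\le48dK,\qquad\operatorname{Lip}A=O\big(dK(K+d)\big).$$
Since $\nu_0=1/(16K)$, we also have $|g|\le16$ and $\operatorname{Lip}g=O(K)$. Clearly $|x|,|y|\le r$.

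Lemma 5 therefore applies with a constant $B$ that depends only on $d$. On layer $K$, the resulting equilibrium strategy is $\lambda rt\,\phi_K$, as claimed. ∎
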